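# Compactness Constraints on the Line and Beyond: Complete Linear Descriptions for AT-free and Odd-Sun-Free Chordal Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Compactness constraints, added to the min-Knapsack problem by Santini and Malaguti, require the selected items to be connected in the graph that joins nearby items. We ask which linear inequalities these constraints imply, leaving the knapsack constraint aside, and how much of the answer depends on the items lying on a line. On the line, the convex hull is described by non-negativity and by inequalities that alternate between items and separators. We prove that such a description, with one fixed order for each independent set, exists precisely when the graph has no asteroidal triple (is AT-free). The alternating inequalities belong to a larger family, which we separate in polynomial time on every graph. On a chordal graph, this family gives the convex hull if and only if there is no induced odd sun. Both descriptions follow from an integer min-max theorem. They contain the known cases of forests and of graphs with independence number two. For the original constraints we list all facets and give an ideal formulation of linear size.

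**Keywords:** knapsack problems; compactness; connected subgraph polytope; asteroidal triples; chordal graphs.

## 1 Introduction

In this paper, we study the polytope behind the **min-Knapsack Problem with Compactness Constraints** (mKPC) of Santini and Malaguti (2024). An instance has $n$ items with costs $c_j\ge0$ and weights $w_j\ge 0$, a threshold $q$, and an integer $\Delta\ge1$. A set of items is *compact* if the indices of consecutive members differ by at most $\Delta$. The stronger of their two models is

$$\min\ \sum_{j=1}^n c_jx_j \tag{1}$$

$$\text{subject to }\ \sum_{j=1}^n w_jx_j\ge q \tag{2}$$

$$\left\lfloor\frac{j-i-1}{\Delta}\right\rfloor(x_i+x_j-1)\le\sum_{k=i+1}^{j-1}x_k\qquad\forall\, i,j:\ j>i+\Delta \tag{3}$$

$$x\in\{0,1\}^n. \tag{4}$$

Constraints (3) control how much is selected between two items, but not where. For example, let $n=11$, $\Delta=3$ and $q=0.95$. Give items 1 and 11 weight $\frac12$, give items 5, 6 and 7 cost 1, and set all other weights and costs to zero. The optimal cost is 1. However, the point

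$$\left(1,\tfrac12,\tfrac12,\tfrac12,0,0,0,\tfrac12,\tfrac12,\tfrac12,1\right)$$

satisfies (2) and (3) at cost 0. We therefore ask which inequalities are missing, and for which other notions of distance between items the same kind of inequalities suffices.

### 1.1 Distances in statistical applications

The mKPC is used to build credible sets for change points and for effect variables. Santini and Malaguti point out that variables need not come in a sequence, and that other distances could be used. Any distance defines a graph $G=(V,E)$ that joins nearby items. Call a vertex set *connected* if it is empty or induces a connected subgraph, and let

$$P(G)=\operatorname{conv}\{\mathbf 1_S : S\subseteq V \text{ is connected}\}.$$

The compact sets are the connected sets of the graph $G_{n,\Delta}$, which joins $i$ and $j$ when $1\le|i-j|\le\Delta$. We write $N[\cdot]$ for closed neighbourhoods and $x(C)=\sum_{v\in C}x_v$. Two classes of graphs are relevant.

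**AT-free graphs.** An *asteroidal triple* (AT) consists of three pairwise non-adjacent vertices, any two of which are joined by a path avoiding the closed neighbourhood of the third. In an AT-free graph, one of any three mutually distant items thus lies between the other two. The class contains all interval, permutation and cocomparability graphs (Corneil, Olariu and Stewart 1997). It covers, for example, irregularly spaced loci on a chromosome.

**Odd-sun-free chordal graphs.** A graph is *chordal* if it has no induced cycle of length at least four. An *odd sun* consists of an odd cycle $a_1,\dots,a_k$, possibly with chords, and further vertices $b_1,\dots,b_k$, where the only neighbours of $b_i$ are $a_i$ and $a_{i+1}$ (indices modulo $k$). Chordal graphs with no induced odd sun include forests and all strongly chordal graphs (Farber 1983).

### 1.2 Related problems

The polytope $P(G)$ is known as the connected subgraph polytope. The closest work to ours is that of Wang, Buchanan and Butenko (2017). They prove that bounds and two-terminal separator inequalities, of the kind used by Fischetti et al. (2017), describe $P(G)$ precisely when $G$ has no three independent vertices. They also prove that the indegree inequalities of Korte, Lovász and Schrader (1991) do so precisely for forests. Graphs of the first kind are AT-free, and those of the second kind are odd-sun-free chordal.

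Descriptions are also known for cycles and complete bipartite graphs (Lüthen 2018) and, with edge variables, for series-parallel graphs (Goemans 1994). Moura, Yaman and Leus (2024) study more general valid inequalities. Dupont-Bouillard (2025) treats induced trees and paths in chordal graphs. To our knowledge, no description of $P(G)$ was available even for all interval graphs.

For the mKPC itself, Villuendas, Besançon and Malick (2025) propose semidefinite relaxations based on (3). The facets for $\Delta=1$ follow from Gröflin and Liebling (1981), from whom we take the word "alternating". For general $\Delta$, compact sets are the vertex sets of paths in an acyclic digraph. A description of $P(G_{n,\Delta})$ could therefore also be derived from Balas and Pulleyblank (1983) or Vande Vate (1989). That route does not extend to interval graphs, whose connected sets need not have spanning paths.

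### 1.3 Ordered separator inequalities

A set $C\subseteq V$ *separates* $X$ from $Y$ if it meets every path from $X$ to $Y$. It may do so at an end of the path, and paths with a single vertex count. Take distinct vertices $v_1,\dots,v_m$, with $m\ge1$, and sets $C_h$ separating $v_h$ from $\{v_1,\dots,v_{h-1}\}$. The corresponding *ordered separator inequality* is

$$\sum_{h=1}^m x_{v_h}-\sum_{h=2}^m x(C_h)\le1. \tag{5}$$

It is valid for $P(G)$, because a connected set containing $v_h$ and an earlier vertex of the list meets $C_h$. Treating the first selected vertex as a root is a known modelling device (Álvarez-Miranda, Ljubić and Mutzel 2013). We call (5) *alternating* if $v_1,\dots,v_m$ are independent and each $C_h$ separates $\{v_1,\dots,v_{h-1}\}$ from $\{v_h,\dots,v_m\}$.

For $x\ge0$, let $\Phi(x)$ be the largest left-hand side of (5). By validity, writing $x$ as a sum of incidence vectors of connected sets takes at least $\Phi(x)$ terms. We call $G$ *exact* if $\Phi(x)$ terms suffice for every $x\in\mathbb Z_+^V$.

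**Lemma 1.** *If $G$ is exact, then $x\ge0$ and inequalities (5) describe $P(G)$.*

*Proof.* These inequalities define a rational polytope containing $P(G)$. Let $x$ be a rational point of it, and let $k$ be a positive integer with $kx$ integral. Since $\Phi(kx)\le k$, the vector $kx$ is a sum of $k$ incidence vectors of connected sets, some possibly empty. Hence $x\in P(G)$. $\square$

Section 2 shows how to compute $\Phi$ on any graph. Section 3 proves that both classes of Section 1.1 are exact, together with the two converses. Section 4 returns to the mKPC.

## 2 Constraint generation

In this section, $G$ is arbitrary and $x\in\mathbb R_+^V$ is fixed.

**Separations.** A *separation* is a pair $(A,B)$ with $A\cup B=V$ and no edge between $A\setminus B$ and $B\setminus A$. Its *order* is $x(A\cap B)=x(A)+x(B)-x(V)$. A set $C$ separates $X$ from $Y$ if and only if $C=A\cap B$ for a separation with $X\subseteq A$ and $Y\subseteq B$. If $(A,B)$ and $(A',B')$ are separations, then so are

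$$(A\cap A',\,B\cup B')\quad\text{and}\quad(A\cup A',\,B\cap B'), \tag{6}$$

and the sum of the two orders is unchanged.

**Clusters.** Let $\lambda(u,v)$ be the minimum of $x(C)$ over all sets $C$ separating $u$ from $v$. Then $\lambda(u,v)\le\min\{x_u,x_v\}$, with equality if $u$ and $v$ are equal or adjacent. A set separating $u$ from $v'$ also separates $v$ from one of them, so

$$\lambda(u,v')\ge\min\{\lambda(u,v),\lambda(v,v')\}.$$

For each $\theta>0$, the condition $\lambda(u,v)\ge\theta$ is therefore an equivalence relation on $\{v:x_v\ge\theta\}$. Its classes are the *clusters of level $\theta$*. Let $\kappa(\theta)$ be their number.

In a list of distinct vertices $v_1,\dots,v_m$, vertex $v_h$ is the first listed member of a cluster of level $\theta$ precisely when $\max_{j<h}\lambda(v_h,v_j)<\theta\le x_{v_h}$. Here an empty maximum is zero. Consequently,

$$\sum_{h=1}^m\Big(x_{v_h}-\max_{j<h}\lambda(v_h,v_j)\Big)=\int_0^\infty\#\{\text{clusters of level }\theta\text{ meeting the list}\}\,d\theta. \tag{7}$$

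**Peaks.** Rank the vertices by their value of $x$, breaking ties arbitrarily. A *peak* is a vertex ranked above all its neighbours. The peaks form an independent set. The highest-ranked vertex $v$ of any cluster is a peak, because a higher-ranked neighbour $u$ would have $\lambda(u,v)=x_v$ and would belong to the cluster.

**Theorem 1.** *For every graph $G$ and every $x\ge0$,*

$$\Phi(x)=\int_0^\infty\kappa(\theta)\,d\theta .$$

*An inequality (5) with the largest left-hand side can be found with $O(|V|^2)$ minimum cut computations.*

*Proof.* In (5) we have $x(C_h)\ge\max_{j<h}\lambda(v_h,v_j)$. By (7), $\Phi(x)$ is at most the integral.

For the converse, we claim that every $U\subseteq V$ with $|U|\ge2$ contains distinct vertices $v,u$ such that some set $C$ with $x(C)=\lambda(v,u)$ separates $v$ from $U\setminus\{v\}$. This is the pendant pair property of symmetric submodular functions (see Queyranne 1998). We include the argument.

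For $X\subseteq U$, let $f(X)$ be the minimum of $x(C)$ over sets separating $X$ from $U\setminus X$. Then $f(X)=f(U\setminus X)$, and $f$ is submodular by (6). For distinct $v,u\in U$,

$$\lambda(v,u)=\min\{f(X):v\in X\subseteq U\setminus\{u\}\}.$$

Indeed, each such $f(X)$ is at least $\lambda(v,u)$, and a minimum separation with $v\in A$ and $u\in B$ gives equality for $X=(U\cap A)\setminus\{u\}$.

Over all pairs $(v,u)$, choose a minimiser $X$ of smallest cardinality. Suppose that $X$ contains a vertex $v'\ne v$. Take $Y\subseteq U$ containing exactly one of $v,v'$, with $f(Y)=\lambda(v,v')$. Complementing $Y$ if necessary, assume $u\notin Y$. Then $f(X\cup Y)\ge\lambda(v,u)=f(X)$, and submodularity gives $f(X\cap Y)\le f(Y)$. Thus $X\cap Y$ is a smaller minimiser for $(v,v')$ or $(v',v)$, a contradiction. Hence $X=\{v\}$, which proves the claim.

Start with $U$ equal to the set of peaks. Put the vertex $v$ given by the claim last, record its set $C$, delete $v$ from $U$, and repeat. The resulting inequality has $x(C_h)=\max_{j<h}\lambda(v_h,v_j)$ for all $h\ge2$. Since the peaks meet every cluster, its left-hand side equals the integral by (7).

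Computing $\lambda$ takes $O(|V|^2)$ minimum cuts. Each round takes $O(|V|)$ more to compute the values $f(\{v\})$. $\square$

## 3 Complete descriptions

In this section, we decompose integer vectors into connected sets. When $x$ is integral, so is $\lambda$, and we only consider levels $\theta=1,2,\dots$ The same vertex set at two levels counts as two clusters. By Theorem 1, there are then exactly $\Phi(x)$ clusters.

### 3.1 One path for each cluster

Clusters are defined by pairwise connectivity, so different clusters could compete for the same vertices. The next two lemmas show that, in any graph, the capacities $x$ still leave room for as many paths as there are clusters.

**Lemma 2.** *Let $x\in\mathbb Z_+^V$. For every separation $(A,B)$, at most $x(A\cap B)$ clusters meet both $A$ and $B$.*

*Proof.* If a cluster of level $\theta$ contains $u\in A$ and $v\in B$, then

$$x(A\cap B)\ge\lambda(u,v)\ge\theta. \tag{8}$$

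Every cluster of level $\theta>1$ lies in a unique cluster of level $\theta-1$, its *parent*. Call a family of clusters *closed* if it contains the parents of its members. The clusters meeting both $A$ and $B$ form a closed family. We prove, by induction on $|\mathcal F|$, that a separation has order at least $|\mathcal F|$ whenever both its sides meet every member of a closed family $\mathcal F$.

The empty family is trivial. If $\mathcal F$ has at most one cluster per level, it has one of level $|\mathcal F|$, and (8) applies.

Otherwise, let $\theta$ be the lowest level at which $\mathcal F$ has two clusters $K_1$ and $K_2$. Exactly $\theta-1$ members of $\mathcal F$ have lower level, and each contains $K_1\cup K_2$. There is a separation $(A',B')$ of order at most $\theta-1$ such that $A'$ meets $K_1$ and $B'$ meets $K_2$. By (8), every cluster of level at least $\theta$ lies in $A'\setminus B'$ or in $B'\setminus A'$.

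Let $\mathcal F_1$ consist of the $\theta-1$ low members of $\mathcal F$ and the members lying in $A'\setminus B'$. Define $\mathcal F_2$ in the same way with $B'\setminus A'$. Both families are closed and smaller than $\mathcal F$.

Every member of $\mathcal F_1$ meets $A\cap A'$ and $B\cup B'$; for the low members, this holds because they contain $K_1$. Likewise, every member of $\mathcal F_2$ meets $A\cup A'$ and $B\cap B'$. Applying the induction hypothesis to the separations (6) gives

$$|\mathcal F|+\theta-1=|\mathcal F_1|+|\mathcal F_2|\le x(A\cap B)+x(A'\cap B')\le x(A\cap B)+\theta-1.\qquad\square$$

**Lemma 3.** *Let $x\in\mathbb Z_+^V$, and choose vertices $s_K,t_K\in K$ for every cluster $K$. There are $\Phi(x)$ paths, using each vertex $v$ at most $x_v$ times in total, whose first vertices form the multiset $\{s_K\}$ and whose last vertices form the multiset $\{t_K\}$.*

*Proof.* Give each vertex $v$ capacity $x_v$, and leave the edges uncapacitated. For each cluster $K$, add a unit arc from a source to $s_K$ and a unit arc from $t_K$ to a sink.

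Consider a cut formed by $d$ unit arcs and a vertex set $C$. At least $\Phi(x)-d$ clusters keep both their arcs, and $C$ separates the set of their vertices $s_K$ from the set of their vertices $t_K$. Lemma 2 gives $x(C)\ge\Phi(x)-d$. Every cut thus has capacity at least $\Phi(x)$, and an integral maximum flow yields the paths. $\square$

The path starting at $s_K$ need not end at $t_K$. In an AT-free graph this turns out not to matter.

### 3.2 AT-free graphs

We use the following theorem of Tucker (1972). *The vertices of a hypergraph can be ordered so that every hyperedge is an interval, unless there are three vertices such that any two are joined by a chain of hyperedges avoiding the third.* In a chain, consecutive hyperedges intersect.

**Lemma 4.** *Every independent set $R$ of an AT-free graph has a linear order in which $R\cap N[\pi]$ is an interval for every path $\pi$.*

*Proof.* Consider the hypergraph on $R$ with hyperedges $R\cap N[\pi]$. Suppose that a chain $R\cap N[\pi_1],\dots,R\cap N[\pi_k]$ joins $r$ to $r'$ and avoids $r''$. The union of these hyperedges and these paths is connected in $G$. The paths avoid $N[r'']$ by assumption, and the hyperedges avoid it because $R$ is independent. So $r$ and $r'$ are joined by a path avoiding $N[r'']$. Three vertices as in Tucker's theorem would therefore form an AT. $\square$

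**Theorem 2.** *Every AT-free graph is exact.*

*Proof.* Let $x\in\mathbb Z_+^V$, and let $\preceq$ be the order of the peaks given by Lemma 4. For every cluster $K$, let $s_K$ and $t_K$ be its first and last peak. Take the $\Phi(x)$ paths of Lemma 3.

Fix a peak $r$. The number of paths that start at or before $r$ and end at or after $r$ is at least

$$|\{K:s_K\preceq r\}|-|\{K:t_K\prec r\}|=|\{K:s_K\preceq r\preceq t_K\}|\ge x_r .$$

The last step holds because $r$ belongs to a cluster at each level $1,\dots,x_r$. By Lemma 4, all these paths meet $N[r]$.

Now regard the paths as connected sets, and process the vertices in decreasing order of rank. When $v$ is processed, it lies in at most $x_v$ sets, and at least $x_v$ sets meet $N[v]$. For a peak, we have just proved the second statement. Any other vertex has an already processed neighbour $u$, which lies in exactly $x_u\ge x_v$ sets.

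We can therefore add $v$ to sets meeting $N[v]$ until it lies in exactly $x_v$ of them. The sets remain connected, and at the end their incidence vectors sum to $x$. $\square$

The next theorem identifies the graphs on which connectivity has the same linear description as on a line.

**Theorem 3.** *A graph $G$ is AT-free if and only if one can fix a linear order on each independent set so that $P(G)$ is described by $x\ge0$ and the alternating inequalities whose vertices are listed in these orders.*

*Proof.* Let $G$ be AT-free, and fix the orders of Lemma 4. By Theorem 2 and Lemma 1, it is enough to show that one of the stated inequalities attains $\Phi(x)$ for each non-zero real $x\ge0$.

Let $U$ be an inclusion-wise minimal set meeting every cluster of every real level. If $\lambda(u,v)=x_v$ for distinct $u,v\in U$, every cluster containing $v$ contains $u$, contrary to minimality. Thus $\lambda(u,v)<\min\{x_u,x_v\}$ for all such pairs. In particular, $U$ is independent.

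List $U$ as $v_1,\dots,v_m$. Let $C_h$ separate $v_{h-1}$ from $v_h$ with $x(C_h)=\lambda(v_{h-1},v_h)$, so that $C_h$ contains neither vertex. Whatever the order of the list, Theorem 1 and (7) give

$$\Phi(x)\le\sum_{h=1}^m x_{v_h}-\sum_{h=2}^m x(C_h). \tag{9}$$

Now use the fixed order of $U$. If a path $\pi$ avoiding $C_h$ joined $\{v_1,\dots,v_{h-1}\}$ to $\{v_h,\dots,v_m\}$, then $N[\pi]$ would contain both $v_{h-1}$ and $v_h$. These two vertices would be connected outside $C_h$, which is impossible. So the right-hand side of (9) comes from an alternating inequality.

Conversely, suppose that $G$ has an AT, and fix any orders. Extend the AT to a maximal independent set $M$, and name its three vertices $r\prec r'\prec r''$ according to the order of $M$. Let $\pi$ be a path from $r$ to $r''$ avoiding $N[r']$. Set $x=|V|$ on $M$, $x=1$ on the other vertices of $\pi$, and $x=0$ elsewhere. Since $x(V\setminus M)\le|V|-1$, each vertex of $M$ is a cluster by itself at all levels in $(|V|-1,|V|]$.

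Suppose that one of the stated inequalities attains $\Phi(x)$. By (7) and Theorem 1, its list contains $M$, and $x(C_h)=\max_{j<h}\lambda(v_h,v_j)$ for all $h\ge2$. The list equals $M$ by maximality. Take $h$ with $v_h=r'$. All neighbours of $r'$ have value zero, so $x(C_h)=0$. But $C_h$ separates $r$ from $r''$, so it meets $\pi$ and $x(C_h)\ge1$, a contradiction.

Hence the largest left-hand side $\beta$ of the stated inequalities satisfies $0<\beta<\Phi(x)$. The point $x/\beta$ satisfies all of them but violates some inequality (5), so it lies outside $P(G)$. $\square$

When $G$ has no three independent vertices, only $m\le2$ occurs, and we recover the description of Wang, Buchanan and Butenko (2017).

### 3.3 Chordal graphs

The maximal cliques of a chordal graph are the nodes of a tree $T$ in which the cliques containing any given vertex form a subtree (Gavril 1974). For an edge $e=HH'$ of $T$, let $D_e=H\cap H'$. The unions of the cliques on the two sides of $e$ form a separation with intersection $D_e$.

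A hypergraph is *balanced* if, for no odd $k\ge3$, there are distinct vertices $a_1,\dots,a_k$ and hyperedges $F_1,\dots,F_k$ with $F_i\cap\{a_1,\dots,a_k\}=\{a_i,a_{i+1}\}$ for all $i$. We use the following theorem (Berge 1989, Chapter 5). *For every $\ell\ge1$, the vertices of a balanced hypergraph can be coloured with $\ell$ colours so that each hyperedge $F$ receives $\min\{\ell,|F|\}$ colours.*

The next lemma is an analogue, for separators, of a result of Lehel and Tuza (1986) on cliques.

**Lemma 5.** *If a chordal graph has no induced odd sun, the sets $D_e$ form a balanced hypergraph.*

*Proof.* Suppose that $a_1,\dots,a_k$ and $D_{e_1},\dots,D_{e_k}$ violate the definition. Each $D_e$ is a clique, so $a_1,\dots,a_k$ is a cycle of $G$.

The $k-2$ cycle vertices outside $D_{e_i}$ form a path, so they lie on one side of $e_i$. Let $H$ be the end of $e_i$ on the other side. Choose $b_i\in H\setminus D_{e_i}$, which exists because $H$ is a maximal clique. Then $b_i$ is not on the cycle, and its neighbours on the cycle are exactly $a_i$ and $a_{i+1}$. In particular, the $b_i$ are distinct.

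If $b_j$ were adjacent to $b_i$, it would have neighbours outside $D_{e_i}$ on both sides of $e_i$. It would then lie in $D_{e_i}$ and be adjacent to both $a_i$ and $a_{i+1}$, which is false for $j\neq i$. The $a_i$ and $b_i$ therefore induce an odd sun. $\square$

**Theorem 4.** *For a chordal graph $G$, the following are equivalent:*

1. *$G$ has no induced odd sun.*
2. *$G$ is exact.*
3. *$P(G)$ is described by $x\ge0$ and inequalities (5).*

*Proof.* Lemma 1 shows that 2 implies 3.

To see that 3 implies 1, take an induced odd sun. Set $x=1$ on the $b_i$, $x=\frac12$ on the $a_i$, and $x=0$ elsewhere. The sun has a Hamiltonian cycle, so $\lambda\ge\frac12$ on all its pairs and $\lambda(b_i,b_j)=1$. There is thus one cluster at each level in $(0,1]$, and $\Phi(x)=1$.

If $x$ were a convex combination of connected sets, each would lie in the sun and contain every $b_i$. Each would then contain $a_i$ or $a_{i+1}$ for every $i$, and hence at least $(k+1)/2$ cycle vertices. This contradicts $\sum_i x_{a_i}=k/2$.

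It remains to show that 1 implies 2. Let $x\in\mathbb Z_+^V$.

**Regions.** For an integer $\theta\ge1$, let $T_\theta$ be the spanning forest of $T$ with the edges satisfying $x(D_e)\ge\theta$. A component of $T_\theta$ is *active* if one of its cliques contains a vertex with $x_v\ge\theta$. Such vertices from different components are separated by a set $D_e$ with $x(D_e)<\theta$, so they lie in different clusters. Hence $T_\theta$ has at most $\kappa(\theta)$ active components.

A clique $H$ lies in an active component exactly for $\theta=1,\dots,\ell(H)$, for some $\ell(H)\ge0$. Moreover, $x_v\le\ell(H)$ for all $v\in H$. Call an edge $e=HH'$ *thin* if $x(D_e)\le\min\{\ell(H),\ell(H')\}$, and *thick* otherwise.

The ends of a thick edge have the same value of $\ell$. Indeed, if $\ell(H)<\ell(H')$, the edge would put $H$ in an active component of $T_{\ell(H)+1}$. Deleting the thin edges thus splits $T$ into *regions* $Q$, each with a common value $\ell(Q)$.

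The active components of $T_\theta$ consist of the regions with $\ell(Q)\ge\theta$, joined by the thin edges with $x(D_e)\ge\theta$. Counting components of these forests and summing over $\theta$ gives

$$\sum_Q\ell(Q)-\sum_{e\text{ thin}}x(D_e)\le\sum_{\theta\ge1}\kappa(\theta)=\Phi(x). \tag{10}$$

**Decomposing a region.** Let $V_Q$ be the union of the cliques of $Q$, and make $x_v$ copies of each $v\in V_Q$. Form one hyperedge from the copies of each vertex. Form another from the copies of $D_e$ for each edge $e$ with an end in $Q$. This hypergraph is balanced by Lemma 5, since a forbidden configuration cannot use two copies of one vertex.

Colour it with $\ell(Q)$ colours by Berge's theorem; if $\ell(Q)=0$, there is nothing to colour. The copies of each vertex receive different colours. The colour classes therefore give $\ell(Q)$ subsets of $V_Q$ whose incidence vectors sum to $x$ on $V_Q$.

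Each of these sets meets $D_e$ for every edge $e$ inside $Q$. It is therefore connected, because the nodes of $Q$ are cliques. Each also has at most one vertex in $D_e$ for every thin edge $e$ leaving $Q$.

**Joining the regions.** Add the regions one at a time, each attached to the previous ones by a single thin edge $e$. We maintain connected sets that sum to $x$ on the vertices covered so far. We also maintain that each set meets each previous $V_Q$ in one of its colour classes or not at all.

The new region shares exactly $D_e$ with the previous ones. On either side, each set has at most one vertex in $D_e$, and each $v\in D_e$ lies in $x_v$ sets. For each $v\in D_e$, pair the old sets containing $v$ with the new ones, and replace each pair by its union. This preserves both properties and saves $x(D_e)$ sets. The final number of sets is the left-hand side of (10). $\square$

### 3.4 Cut vertices

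The two classes can be combined.

**Corollary 1.** *If every block of $G$ is AT-free or is a chordal graph with no induced odd sun, then $G$ is exact.*

*Proof.* It suffices to show that the union of two exact graphs $G_1,G_2$ sharing at most one vertex is exact. Let $\Phi_i$ be the value of $\Phi$ for the restriction of $x$ to $G_i$. Within $G_i$, the function $\lambda$ is the same as in the union.

If the graphs are disjoint, Theorem 1 gives $\Phi(x)=\Phi_1+\Phi_2$, and we use both decompositions. If they share a vertex $v$, then $\lambda(u_2,u_1)\le\lambda(u_2,v)$ for all $u_1$ in $G_1$ and $u_2$ in $G_2$. List $v$ first, then the rest of $G_1$, then the rest of $G_2$. Equation (7) gives $\Phi(x)=\Phi_1+\Phi_2-x_v$. We reach this number by uniting in pairs the sets containing $v$ in the two decompositions. $\square$

## 4 Application to the mKPC

In this section, we specialise the results to $G_{n,\Delta}$, which is an interval graph and hence AT-free. A *window* is a set of $\Delta$ consecutive items.

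**Theorem 5.** *The facets of $P(G_{n,\Delta})$ are given by $x_j\ge0$ and by*

$$\sum_{h=1}^m x_{i_h}-\sum_{h=2}^m x(W_h)\le1, \tag{11}$$

*where $m\ge1$, $i_1<\dots<i_m$, and $W_h$ is a window strictly between $i_{h-1}$ and $i_h$. A vector $x\ge0$ satisfies all of (11) if and only if there are $y,z$ with $y_0=z_0=0$, $z_n\le1$ and*

$$y_j\ge y_{j-1},\qquad z_j\ge z_{j-1},\qquad z_j\ge y_{j-1}+x_j\qquad(1\le j\le n), \tag{12}$$

$$y_j\ge z_{j-\Delta}-\sum_{k=j-\Delta+1}^{j}x_k\qquad(\Delta<j\le n). \tag{13}$$

*Proof.* Inequalities (11) are of the form (5), so they are valid. In (9), list $U$ in increasing order. The set $C_h$ contains neither $v_{h-1}$ nor $v_h$, so it contains a window between them. Otherwise the items of $[v_{h-1},v_h]\setminus C_h$ would form a path. Hence some inequality (11) attains $\Phi(x)$, and the description is complete by Theorem 2 and Lemma 1.

The polytope contains zero and all unit vectors. It is therefore full-dimensional, and each $x_j\ge0$ is a facet. Given (11), let $Z_1,\dots,Z_m$ be the intervals left after deleting the windows, with $i_h\in Z_h$. Every subinterval of $Z_h$ containing $i_h$ is compact and satisfies (11) with equality. The same holds for $Z_{h-1}\cup\{k\}\cup Z_h$ for each $k\in W_h$. The incidence vectors of these sets span $\mathbb R^n$, so (11) is a facet.

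Finally, consider the least solution of (12) and (13). By induction on $j$, its entry $z_j$ is the largest left-hand side of (11) with $i_m\le j$. Its entry $y_j$ is the largest such expression with one further window subtracted, lying after $i_m$ and ending by $j$, or zero if that is larger. Thus $z_n\le1$ is attainable exactly when all of (11) hold. $\square$

**Size and separation.** The system has $2n$ additional continuous variables and at most $4n$ inequalities besides $x\ge0$. With prefix sums of $x$, it has $O(n)$ non-zero coefficients for every $\Delta$. Computing its least solution separates (11) in $O(n)$ time. Comparing coefficients also shows that a constraint (3) defines a facet only when $j=i+\Delta+1$.

**Strength of the relaxation.** Adding the knapsack constraint (2) can create fractional vertices. For credible sets of high level, the resulting bound still has a guarantee.

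**Corollary 2.** *Suppose that the weights sum to one and $q=1-\alpha$ with $\alpha>0$. Let $L$ be the minimum of (1) subject to (2), (11) and $x\ge0$. For each $\varepsilon\in(0,1)$, some compact set has weight at least $1-\alpha/\varepsilon$ and cost at most $L/(1-\varepsilon)$.*

*Proof.* By Theorem 5, an optimal solution is the expected incidence vector of a random compact set $S$. Its expected cost is $L$, and $\mathbb E[1-w(S)]\le\alpha$. By Markov's inequality, $w(S)\ge1-\alpha/\varepsilon$ with probability at least $1-\varepsilon$. The cheapest set in this event has the stated cost. $\square$

For instance, the bound at level 0.95 is at least half the optimal cost at level 0.90. Constraints (3) admit no such guarantee. In the example of Section 1 they give the bound 0, whereas the facet $x_1+x_{11}-x_5-x_6-x_7\le1$ raises it to at least 0.9.

## 5 Conclusions

We determined the convex hull of the compactness constraints and showed that its alternating form persists exactly on AT-free graphs. The larger family of ordered separator inequalities can be separated in polynomial time on any graph. Among chordal graphs, it is complete exactly when there is no induced odd sun. For both classes, the least number of connected sets summing to an integer vector equals its number of clusters.

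A characterisation of all exact graphs remains open. The cycle of length six is not exact, by the same argument as for odd suns. We have not run computational experiments, so the effect of (11) on the hard two-peak instances of Santini and Malaguti remains to be measured.

## References

- Álvarez-Miranda, E., I. Ljubić and P. Mutzel (2013). 'The maximum weight connected subgraph problem'. In: *Facets of Combinatorial Optimization*. Springer, pp. 245–270.
- Balas, E. and W. Pulleyblank (1983). 'The perfectly matchable subgraph polytope of a bipartite graph'. In: *Networks* 13, pp. 495–516.
- Berge, C. (1989). *Hypergraphs: Combinatorics of Finite Sets*. North-Holland.
- Corneil, D., S. Olariu and L. Stewart (1997). 'Asteroidal triple-free graphs'. In: *SIAM Journal on Discrete Mathematics* 10, pp. 399–430.
- Dupont-Bouillard, A. (2025). *Extended formulations for induced tree and path polytopes of chordal graphs*. arXiv: 2512.08554.
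- Farber, M. (1983). 'Characterizations of strongly chordal graphs'. In: *Discrete Mathematics* 43, pp. 173–189.
- Fischetti, M., M. Leitner, I. Ljubić, M. Luipersbeck, M. Monaci, M. Resch, D. Salvagnin and M. Sinnl (2017). 'Thinning out Steiner trees: a node-based model for uniform edge costs'. In: *Mathematical Programming Computation* 9, pp. 203–229.
- Gavril, F. (1974). 'The intersection graphs of subtrees in trees are exactly the chordal graphs'. In: *Journal of Combinatorial Theory, Series B* 16, pp. 47–56.
- Goemans, M. (1994). 'The Steiner tree polytope and related polyhedra'. In: *Mathematical Programming* 63, pp. 157–182.
- Gröflin, H. and T. Liebling (1981). 'Connected and alternating vectors: polyhedra and algorithms'. In: *Mathematical Programming* 20, pp. 233–244.
- Korte, B., L. Lovász and R. Schrader (1991). *Greedoids*. Springer.
- Lehel, J. and Z. Tuza (1986). 'Neighborhood perfect graphs'. In: *Discrete Mathematics* 61, pp. 93–101.
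- Lüthen, H. (2018). *Partitioning into Isomorphic or Connected Subgraphs*. PhD thesis. TU Darmstadt.
- Moura, P., H. Yaman and R. Leus (2024). *On the connected (sub)partition polytope*. arXiv: 2401.01716.
- Queyranne, M. (1998). 'Minimizing symmetric submodular functions'. In: *Mathematical Programming* 82, pp. 3–12.
- Santini, A. and E. Malaguti (2024). 'The min-Knapsack problem with compactness constraints and applications in statistics'. In: *European Journal of Operational Research* 312 (1), pp. 385–397.
- Tucker, A. (1972). 'A structure theorem for the consecutive 1's property'. In: *Journal of Combinatorial Theory, Series B* 12, pp. 153–162.
- Vande Vate, J. (1989). 'The path set polytope of an acyclic, directed graph with an application to machine sequencing'. In: *Networks* 19, pp. 607–614.
- Villuendas, H., M. Besançon and J. Malick (2025). *Knapsack with compactness: a semidefinite approach*. arXiv: 2504.17543.
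- Wang, Y., A. Buchanan and S. Butenko (2017). 'On imposing connectivity constraints in integer programs'. In: *Mathematical Programming* 166, pp. 241–271.
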